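# On the Gilbert–Varshamov Bound for Memories with Defects and Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a binary memory with worst-case stuck-at defects, known only to the encoder, and worst-case erasures and errors. We show that the Gilbert–Varshamov (GV) bound for the normal cells alone can be attained. If $\beta+2\delta<1$, then $\beta n$ defects can be masked at distance $\delta n$ and asymptotic rate $(1-\beta)\left(1-h\left(\frac{\delta}{1-\beta}\right)\right)$. Hence a positive rate is possible exactly when $\beta+2\delta<1$, whereas partitioned linear codes that mask every defect require $\beta+\delta<1/2$. The rate is optimal if the GV bound is asymptotically tight for ordinary binary codes.

For erasures, one code attains the bound for all numbers of defects at once, so no redundancy allocation is needed. For errors, the same holds at rates above about $0.233$ and fails at rates below about $0.227$. These codes come from a probabilistic argument. We also give explicit linear-time codes at the corresponding Zyablov rate, which is smaller but positive in the same region. Finally, we determine the exact distance threshold for write-once memory codes with $T$ writes of positive rate, when errors affect only reading and the reader knows the write number.

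## I. Introduction

The memory with stuck-at defects is one of the oldest channels with side information at the encoder. Kuznetsov and Tsybakov [1] introduced it in 1974. They showed that $t$ defects among $n$ cells can be masked with $t+O(\log n)$ redundant bits, although the decoder does not know the defects.

Kim and Vijaya Kumar [2] showed that, for linear codes, masking defects is dual to correcting erasures. They combined the two in the binary defect and erasure channel (BDEC), where a cell is stuck with probability $\beta$ and a normal cell is erased with probability $\alpha$. Its capacity is
$$C_{\mathrm{BDEC}}=(1-\beta)(1-\alpha). \tag{1}$$
This is the capacity of the erasure channel on the normal cells, so the decoder loses nothing by not knowing the defects. The scheme of [2] is a partitioned linear block code (PLBC) [4]. Its redundancy is divided between masking and erasure correction, and the best division depends on the channel [2], [3].

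We study the same memory when the defects and erasures are chosen by an adversary. Let $M(n,t,d)$ be the largest number of messages in a code that masks any $t$ defects and keeps different messages at Hamming distance at least $d$. Let $A(n,d)=M(n,0,d)$ be the largest size of an ordinary code. Fixing one defect pattern gives
$$M(n,t,d)\le A(n-t,d), \tag{2}$$
and the right side is the optimum when the decoder also knows the defects.

The GV bound still gives the best known exponent for $A(n,d)$; see [12]. For $t=\beta n$ and $d=\delta n$, the worst-case counterpart of (1) is therefore
$$R_{\mathrm{GV}}(\beta,\delta)=(1-\beta)\left(1-h\left(\frac{\delta}{1-\beta}\right)\right),\qquad \beta+2\delta<1, \tag{3}$$
where $h$ is the binary entropy function. Adding the separate costs of defects and distance gives only $1-\beta-h(\delta)$.

Codes for both defects and errors were introduced by Tsybakov [5], who later gave an improved lower bound on their worst-case rate [6]. Algebraic constructions appear in [4] and [7], and GV-type bounds for linear masking schemes appear in [9]. Dumer [8] constructed efficient codes for linearly many defects and extended them to errors. The explicit capacity-achieving scheme of Gabizon and Shaltiel [10] tolerates $o(\sqrt n)$ errors. Con, Gabrys and Yaakobi [11] treated an unknown number of defects in the absence of errors.

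To our knowledge, the rate (3) has not been obtained before. However, only the abstract of [6] was available to us, and we cannot exclude an overlap between its bound and (3).

In Section III, we will show that (3) is achievable throughout its range, with a loss of $O(\log n)$ bits. By (2), any larger rate would improve the GV exponent of ordinary binary codes. The region of positive rate is thereby determined unconditionally. On its boundary a defect costs half as much as an erasure, so the duality of [2] does not extend to nonlinear codes in the worst case. We will also show that a single code serves every division between defects and erasures.

Two ideas are used.

* Each written word lies near an auxiliary word, called its *center*, which deliberately disagrees with a fixed fraction of the defects. This is the test channel that Heegard and El Gamal [13] use for random errors. The encoder then selects a word that is far from the other centers, in the spirit of coding for localized errors [15].
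* An adversarial defect pattern can force the written word to be close to a few unwanted centers. However, two written words are far apart as soon as *one* of them avoids the center of the other. We guarantee this for every pair by coloring the centers with the vertices of a tournament of Erdős [14].

Section II develops these tools, and Section III applies them to the BDEC and to redundancy allocation. Section IV gives linear-time codes. Section V treats write-once memories (WOM) [20], for which error-correcting codes were studied in [21] and [22]. Numerical values are given in Section VI and open questions in Section VII.

## II. Coding with Centers

### A. Channel Model

A *state* is a vector $\mathbf s\in\{0,1,\lambda\}^n$, where $\lambda$ denotes a normal cell. Its number of defects is $u(\mathbf s)$. As in [2], the word $\mathbf c\circ\mathbf s$ equals $\mathbf c$ on the normal cells and $\mathbf s$ on the defects. A word $\mathbf x$ *matches* $\mathbf s$ if $\mathbf x\circ\mathbf s=\mathbf x$.

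An $(n,M,t,d)$ *code* consists of sets $\mathcal X_1,\dots,\mathcal X_M\subseteq\{0,1\}^n$ with two properties. Every state with at most $t$ defects is matched by a word of each set. Words in different sets are at distance at least $d$.

We write $\|\cdot\|$ for the $\ell_1$ norm and represent an erasure by the number $1/2$. If $\mathbf y$ arises from $\mathbf x$ by $e$ errors and $f$ erasures, then $\|\mathbf y-\mathbf x\|=e+f/2$. The code therefore corrects every pattern with $2e+f<d$.

Our codes allow errors and erasures in all cells. The bound (2) remains valid if only the normal cells can be erased, as in [2].

Logarithms are binary. Put $g(\rho)=1-h(\rho)$, and let $B_N(y)$ be the probability that a uniform word of length $N$ has weight at most $y$. For $0\le\rho\le1/2$ and $\Delta\ge0$, we use the standard estimates
$$(N+1)^{-2}\,2^{-Ng(\rho)}\le B_N(\rho N)\le2^{-Ng(\rho)},\qquad B_N(N/2-\Delta)\le \exp(-2\Delta^2/N). \tag{4}$$

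For $0<\rho<1/2$ and $x=1-2\rho$, we have
$$g(\rho)\ln2=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},\qquad x\ln\frac{1-\rho}{\rho}=\sum_{i\ge1}\frac{2x^{2i}}{2i-1}.$$
The coefficients of the first series sum to $\ln 2$. Comparing terms gives
$$g(\rho)<(1-2\rho)^2,\qquad (1-2\rho)\log\frac{1-\rho}{\rho}\ge4g(\rho). \tag{5}$$

We also use the Plotkin bound [16] in the form
$$\log A(n,d)\le\max\{0,n-2d\}+O(\log n). \tag{6}$$

### B. Selection of Centers

A *center* is a word that carries a label. Centers are counted with multiplicity. The first lemma concerns the following data.

* A set $\mathcal S$ of states, a set $\mathcal A$ of at most $4^n$ labels, and a distribution $Q$ on $\{0,1\}^n$.
* For each $\mathbf s\in\mathcal S$, a distribution $P_{\mathbf s}$ on the words matching $\mathbf s$, and a real radius $r_{\mathbf s,a}$ for every label $a$.
* For each $\mathbf s$, a set $\mathcal A_{\mathbf s}\subseteq\mathcal A$ of labels that must be writable in $\mathbf s$.
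* For each $a\in\mathcal A_{\mathbf s}$, a set $F_{\mathbf s,a}$ of usable centers. If $\mathbf c$ is drawn from $Q$ conditioned on $F_{\mathbf s,a}$, then $\mathbf c\circ\mathbf s$ must have distribution $P_{\mathbf s}$.

The *load* on $\mathbf s$ of a center $\mathbf c$ with label $a$ is
$$w_{\mathbf s,a}(\mathbf c)=P_{\mathbf s}\{\mathbf x:\|\mathbf x-\mathbf c\|\le r_{\mathbf s,a}\}.$$
The center is *heavy* for $\mathbf s$ if its load exceeds $1/(16n)$, and *light* otherwise.

**Lemma 1.** Let $J_a\ge1$ and $L\ge0$ be integers, and let $\eta\ge0$ satisfy $\eta^{L+1}\le2^{-6n}$. Suppose that for every $\mathbf s\in\mathcal S$,
$$J_a\,Q(F_{\mathbf s,a})\ge8n\quad\text{for all }a\in\mathcal A_{\mathbf s}, \tag{7}$$
$$\sum_{a\in\mathcal A}J_a\,\mathbb E_Q\,w_{\mathbf s,a}\le\frac18, \tag{8}$$
$$\sum_{a\in\mathcal A}J_a\,Q\left\{w_{\mathbf s,a}>\frac1{16n}\right\}\le\eta. \tag{9}$$
Then one can choose $J_a$ centers with each label $a$ so that the following hold for every $\mathbf s\in\mathcal S$.

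1. At most $L$ centers are heavy for $\mathbf s$.
2. For every $a\in\mathcal A_{\mathbf s}$, some center $\mathbf c\in F_{\mathbf s,a}$ with label $a$ satisfies
$$\|\mathbf c\circ\mathbf s-\mathbf c'\|>r_{\mathbf s,a'}$$
for every center $\mathbf c'$ that is light for $\mathbf s$ and has a label $a'\ne a$.

*Proof:* Draw all centers independently from $Q$, and fix $\mathbf s$. By (9) and a union bound over sets of $L+1$ centers, the first conclusion fails with probability at most $\eta^{L+1}\le\exp(-4n)$.

Let $W$ be the total load of the light centers. Then $16nW$ is a sum of independent variables in $[0,1]$, and its mean is at most $2n$ by (8). Since $\exp(y)\le1+2y$ on $[0,1]$,
$$P(W>1/2)\le\exp(-8n)\,\mathbb E\exp(16nW)\le\exp(-4n).$$

Now fix $a\in\mathcal A_{\mathbf s}$ and condition on all centers with other labels. Let $\mathcal G$ be the set of words outside the balls of the light centers among them. If $W\le1/2$, then $P_{\mathbf s}(\mathcal G)\ge1/2$.

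Whenever $P_{\mathbf s}(\mathcal G)\ge1/2$, each center with label $a$ independently satisfies both $\mathbf c\in F_{\mathbf s,a}$ and $\mathbf c\circ\mathbf s\in\mathcal G$ with probability at least $Q(F_{\mathbf s,a})/2$. By (7), all $J_a$ centers fail with probability at most $\exp(-4n)$.

The total probability of these bad events is at most $3^n(2+4^n)\exp(-4n)<1$. ∎

**Remark 2.** Suppose that the sum in (8) is at most $2^{-\gamma n}$, where $16n\le2^{\gamma n/2}$. Then (8) holds. By Markov's inequality, (9) holds with $\eta=2^{-\gamma n/2}$, so we may take $L=\lceil12/\gamma\rceil$.

Heavy centers cannot always be avoided. The next lemma, whose first part is due to Erdős [14], will make them harmless. In a *tournament*, exactly one of any two distinct vertices *beats* the other. We call the vertices *colors*.

**Lemma 3.** Let $L\ge1$. There is a tournament on $K=2^{3L+1}$ colors with the following property. For every set $H$ of at most $L$ colors, some color $\sigma(H)\notin H$ beats every color in $H$. Moreover, any two such sets satisfy
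$$\sigma(H')\notin H\quad\text{or}\quad\sigma(H)\notin H'. \tag{10}$$

*Proof:* Orient each pair uniformly at random. A given set of $L$ colors has no suitable $\sigma$ with probability $(1-2^{-L})^{K-L}\le\exp(-4^L)$. There are at most $2^{L(3L+1)}<\exp(4^L)$ such sets, so a suitable tournament exists. Smaller sets can be enlarged to size $L$.

If (10) failed, then $\sigma(H)$ and $\sigma(H')$ would beat each other. ∎

### C. Uniform Centers

In Sections III and IV, $Q$ is uniform and $P_{\mathbf s}$ is uniform on the words matching $\mathbf s$. Each label $a$ has a defect count $u_a$ and a parameter $\rho_a\in[0,1/2)$. We take
$$\mathcal A_{\mathbf s}=\{a:u_a=u(\mathbf s)\},\qquad F_{\mathbf s,a}=\{\mathbf c:\|\mathbf c\circ\mathbf s-\mathbf c\|\le\rho_au_a\},\qquad J_a=\left\lceil\frac{8n}{B_{u_a}(\rho_au_a)}\right\rceil,$$
and radii $r_{\mathbf s,a}\le\rho_an$. We call this the *uniform setting*.

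Membership in $F_{\mathbf s,a}$ depends only on the stuck cells, so $\mathbf c\circ\mathbf s$ has the required conditional distribution. Condition (7) holds by the choice of $J_a$.

**Lemma 4.** In the uniform setting, put $\omega_a=9(n+1)^3\,2^{-(n-u_a)g(\rho_a)}$. Every state $\mathbf s$ and label $a$ satisfy
$$J_a\,\mathbb E_Q\,w_{\mathbf s,a}\le\omega_a. \tag{11}$$
If $\mathbf s$ has $m$ normal cells and $mg(\rho_a)\ge32\ln(16n)$, then also
$$J_a\,Q\left\{w_{\mathbf s,a}>\frac1{16n}\right\}\le\omega_a\,2^{-mg(\rho_a)/2}. \tag{12}$$

*Proof:* Write $\rho=\rho_a$ and $g=g(\rho)$. By (4), $J_a\le9(n+1)^32^{u_ag}=\omega_a2^{ng}$. The mean load is at most $B_n(\rho n)\le2^{-ng}$, which proves (11).

For (12), let $Y=\|\mathbf c\circ\mathbf s-\mathbf c\|$. This variable is binomial with parameters $n-m$ and $1/2$, and the load of $\mathbf c$ is at most $B_m(\rho n-Y)$. Put $\Delta=m(1-2\rho)/8$. If $\rho n-Y\le m/2-\Delta$, then (4) and (5) bound the load by
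$$\exp\left(-m(1-2\rho)^2/32\right)\le\exp(-mg/32)\le\frac1{16n}.$$
A heavy center must therefore satisfy
$$Y<\rho n-\frac m2+\Delta=\rho(n-m)-3\Delta.$$

This is impossible for $\rho=0$. For $\rho>0$, put $z=\rho/(1-\rho)<1$ and note that $z^{-\rho}(1+z)/2=2^{-g}$. Markov's inequality for $z^Y$ bounds the probability by
$$z^{-\rho(n-m)+3\Delta}\left(\frac{1+z}2\right)^{n-m}=2^{-(n-m)g}z^{3\Delta}\le2^{-(n-m)g-3mg/2}=2^{-ng-mg/2},$$
where the inequality follows from (5). Multiplying by $J_a$ gives (12). ∎

## III. Worst-Case Binary Defect and Erasure Channel

### A. Gilbert–Varshamov Bound

Fix $R\in(0,1]$. For each integer $u$ with $0\le u\le(1-R)n$, define $\rho_u\in[0,1/2)$ and $D(u)$ by
$$(n-u)\,g(\rho_u)=Rn,\qquad D(u)=(n-u)\rho_u. \tag{13}$$
Thus $D(u)$ is the GV distance for storing $Rn$ bits in $n-u$ cells. Both $\rho_u$ and $D(u)$ are nonincreasing in $u$.

**Theorem 5.** Suppose that $R^2n\ge32\ln(16n)$. There is an encoder for $M$ messages, where
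$$\log M\ge Rn-4\log(n+1)-\frac{36}{R^2}-9, \tag{14}$$
with the following properties. For every message $\mu$ and every state $\mathbf s$ with at most $(1-R)n$ defects, it writes a word $\mathbf x(\mathbf s,\mu)$ matching $\mathbf s$. For $\mu\ne\mu'$ and any two such states,
$$\|\mathbf x(\mathbf s,\mu)-\mathbf x(\mathbf s',\mu')\|>\min\{D(u(\mathbf s)),D(u(\mathbf s'))\}. \tag{15}$$
A single decoder, which knows neither the state nor its number $u$ of defects, corrects every pattern of at most $D(u)$ erasures.

*Proof:* Put
$$L=\left\lfloor\frac{12}{R^2}\right\rfloor,\qquad K=2^{3L+1},\qquad M=\left\lfloor\frac{2^{Rn}}{72K(n+1)^4}\right\rfloor.$$
If $M=0$, the right side of (14) is negative and a single message suffices. Otherwise (14) holds because $\lfloor y\rfloor\ge y/2$ for $y\ge1$.

Use the uniform setting with all states that have at most $(1-R)n$ defects. A label is a triple $a=(\sigma,v,\mu)$ consisting of a color from Lemma 3, an integer $0\le v\le(1-R)n$, and a message. Set $u_a=v$, $\rho_a=\rho_v$ and $r_{\mathbf s,a}=\rho_vn$. There are at most $K(n+1)M\le2^n$ labels. By (13),
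$$\sum_a\omega_a\le9(n+1)^4KM\,2^{-Rn}\le\frac18,$$
so (8) follows from (11).

Every state has at least $Rn$ normal cells, and $g(\rho_v)\ge R$ for every $v$. Hence (12) gives (9) with $\eta=2^{-R^2n/2}$. Since $L+1>12/R^2$, Lemma 1 applies. Fix the centers that it provides.

*Encoding:* Given $\mathbf s$, let $H(\mathbf s)$ be the set of colors of its heavy centers. This set has at most $L$ elements. To store $\mu$, take the center $\mathbf c$ that Lemma 1 provides for the label $(\sigma(H(\mathbf s)),u(\mathbf s),\mu)$, and write $\mathbf c\circ\mathbf s$.

Let $\mathbf x=\mathbf c\circ\mathbf s$ and $\mathbf x'=\mathbf c'\circ\mathbf s'$ store different messages. By (10), after exchanging the two words if necessary, the color of $\mathbf c'$ is not in $H(\mathbf s)$. Thus $\mathbf c'$ is light for $\mathbf s$, and its label differs from that of $\mathbf c$. With $v=u(\mathbf s')$,
$$\|\mathbf x-\mathbf x'\|\ge\|\mathbf x-\mathbf c'\|-\|\mathbf x'-\mathbf c'\|>\rho_vn-\rho_vv=D(v).$$
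This proves (15).

*Decoding:* Suppose that $f$ cells are erased. Find a pair $(\mathbf s',\mu')$ with $D(u(\mathbf s'))\ge f$ whose word agrees with all unerased cells, and output $\mu'$. The true pair qualifies. The words of two qualifying pairs are at distance at most $f$, so by (15) they store the same message. ∎

For $0\le\beta<1$ and $\delta>0$, define
$$R^*(\beta,\delta)=\limsup_{n\to\infty}\frac1n\log M(n,\lceil\beta n\rceil,\lceil\delta n\rceil).$$
In particular, $R^*(0,\cdot)$ is the optimal rate of ordinary binary codes.

**Corollary 6.** We have $R^*(\beta,\delta)>0$ if and only if $\beta+2\delta<1$. In this region,
$$R_{\mathrm{GV}}(\beta,\delta)\le R^*(\beta,\delta)\le(1-\beta)\,R^*\!\left(0,\frac{\delta}{1-\beta}\right). \tag{16}$$
The two bounds coincide if the ordinary GV bound is tight at relative distance $\delta/(1-\beta)$.

*Proof:* Let $t=\lceil\beta n\rceil$ and $d=\lceil\delta n\rceil$. The upper bound follows from (2). By (2) and (6), the rate is zero when $\beta+2\delta\ge1$.

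Otherwise, for large $n$, apply Theorem 5 with
$$Rn=(n-t)\,g\left(\frac{d-1}{n-t}\right).$$
Then $R\to R_{\mathrm{GV}}(\beta,\delta)>0$ and $D(t)=d-1$. By (15), the words written in states with at most $t$ defects form an $(n,M,t,d)$ code. ∎

### B. Comparison with Partitioned Codes

The additive encoding of [2] represents each message by a coset of one linear code $\mathcal C_0$. Another natural approach draws all written words from one ordinary code of distance $d$. Standard bounds show that neither approach covers the region of Corollary 6.

**Theorem 7.** Let $0<\beta<1$ and $0<\delta<1/2$. Consider a sequence of $(n,M,\lceil\beta n\rceil,\lceil\delta n\rceil)$ codes whose rates tend to $R>0$.

1. If the sets $\mathcal X_\mu$ are cosets of one linear code, then $R\le1-2\beta-2\delta$.
2. If the union of the sets $\mathcal X_\mu$ has minimum distance at least $\delta n$, then
$$R\le1-\beta-h\left(\frac{1-\sqrt{1-2\delta}}2\right). \tag{17}$$

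Both upper bounds are negative on the line $\beta+2\delta=1$.

*Proof:* Write $t=\lceil\beta n\rceil$ and $d=\lceil\delta n\rceil$.

1) Let $l=\dim\mathcal C_0$. A coset matches every state with $t$ defects, so any $t$ coordinates of $\mathcal C_0$ are independent. Hence $\mathcal C_0^\perp$ has no nonzero word of weight at most $t$, and $2^{n-l}\le A(n,t+1)$. Each coset contains a word that vanishes on a fixed information set of $\mathcal C_0$, so $M\le A(n-l,d)$. Applying (6) to both inequalities proves the claim.

2) Each set $\mathcal X_\mu$ has at least $2^t$ words, so $2^tM\le A(n,d)$. The Elias bound [16] states that $R^*(0,\delta)\le g\left(\frac{1-\sqrt{1-2\delta}}2\right)$, which gives (17).

On the line $\beta+2\delta=1$, the first bound equals $-\beta$. By (5), the second is less than $1-2\delta-\beta=0$. ∎

### C. Redundancy Allocation

The code of Theorem 5 depends only on $n$ and $R$. For defects and erasures, the GV trade-off is therefore attained without any redundancy allocation.

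Errors are different because the decoder cannot see how many have occurred. For a given bound on the number of defects, Corollary 6 already handles them. To treat all numbers of defects at once, we call an encoder and decoder *$R$-universal* if two conditions hold for every state with $u\le(1-R)n$ defects. The written word must match the state, and the message must be recovered whenever $2e+f\le D(u)$.

Define $R_-\in(0,1/2)$ and $R_+$ by
$$g(R_-)=R_-,\qquad R_+=\max_{0\le\rho\le1/2}\frac{2\rho\,g(\rho)}{\rho+g(\rho)}.$$
Numerically, $R_-\approx0.2271$ and $R_+\approx0.2327$.

**Theorem 8.** Fix $R\in(0,1)$ and let $n$ be sufficiently large.

1. If $R>R_+$, there is an $R$-universal code with $\lfloor2^{Rn}/(72(n+1)^4)\rfloor$ messages.
2. If $R<R_-$, every $R$-universal code has at most $2^{(R-\gamma)n}$ messages, where $\gamma>0$ depends only on $R$.

*Proof:* 1) Use the uniform setting of Theorem 5 without colors, so that a label is a pair $a=(v,\mu)$. For a state with $u$ defects, take
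$$r_{\mathbf s,a}=\begin{cases}\rho_vv+\frac12\left(D(u)+D(v)\right),&v\le u;\\-1,&v>u.\end{cases}$$
These radii are at most $\rho_vn$ because $D$ is nonincreasing. Condition (8) follows from (11) as before.

We claim that no center is heavy. Only the case $v\le u$ needs proof. Write $\rho=\rho_v$ and $g=g(\rho)$. By (13), $n+v=n(2-R/g)$. Since $1-\rho_u\ge g(\rho_u)$, we also have $(n-u)(1-\rho_u)\ge Rn$. Therefore
$$\begin{aligned}(n-u)-2r_{\mathbf s,a}&=(n-u)(1-\rho_u)-\rho(n+v)\\&\ge n\left(1+\frac\rho g\right)\left(R-\frac{2\rho g}{\rho+g}\right)\ge(R-R_+)n.\end{aligned}$$
By (4), every load is at most $B_{n-u}(r_{\mathbf s,a})\le\exp(-(R-R_+)^2n/2)$. This is less than $1/(16n)$ for large $n$, so Lemma 1 applies with $\eta=0$ and $L=0$.

The encoder writes the word provided for the label $(u(\mathbf s),\mu)$. Suppose that $\mathbf x$ and $\mathbf x'$ store different messages in states with $u$ and $v\le u$ defects. The triangle inequality through the center of $\mathbf x'$ gives
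$$\|\mathbf x-\mathbf x'\|>\tfrac12\left(D(u)+D(v)\right).$$
No received word is then within $D(u)/2$ of $\mathbf x$ and within $D(v)/2$ of $\mathbf x'$. Hence the message is determined.

2) Since $g(\rho_0)=R<g(R_-)$, we have $\rho_0>R_->R$. Let $\mathbf x_0$ store the first message in the state without defects. Every binary word within distance $\rho_0n/2$ of $\mathbf x_0$ is decoded to this message.

Now leave $m=\lceil Rn\rceil$ cells normal, and stick all other cells at their values in $\mathbf x_0$. In this state the other messages need distinct words, each at distance more than $\rho_0n/2$ from $\mathbf x_0$. By (4),
$$M-1\le2^m\exp\left(-\frac{(\rho_0n-m)^2}{2m}\right).$$
The claim follows because $\rho_0>R$. ∎

## IV. Linear-Time Codes

The codes of Section III have no known efficient implementation. We now use Lemma 1 at constant length to obtain an inner code, with one color shared by all blocks. The outer decoder is Forney's generalized minimum distance decoder [18].

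The outer code comes from the following theorem of Guruswami and Indyk [17]. For every $\kappa\in(0,1)$ and every sufficiently small $\gamma>0$, there is an explicit infinite family of codes of rate $\kappa$ over a fixed alphabet whose size is a power of two. A code of length $Z$ in the family can be encoded in linear time. It can be decoded in linear time from $e$ errors and $f$ erasures whenever $2e+f\le(1-\kappa-\gamma)Z$.

Running times refer to the word RAM, and their constants depend on the fixed parameters.

**Theorem 9.** Fix $0\le\beta<1$, $0<\kappa<1-\beta$, $0<\rho<1/2$ and $\epsilon>0$. There is an explicit infinite family of binary codes of rate at least $\kappa g(\rho)-\epsilon$, with deterministic encoding and decoding in time $O(n)$. The encoder matches every state with $u\le\beta n$ defects. The decoder recovers the message from $e$ errors and $f$ erasures whenever
$$2e+f\le\rho\min\{n-u-\kappa n,\ (1-\beta)n\}-\epsilon n. \tag{18}$$

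*Proof:* Write $g=g(\rho)$. Choose an integer $\ell\ge2$ such that $\gamma=1/\ell$ is at most $\epsilon/4$ and is small enough for the theorem of [17]. Put $L=\lceil24\ell/g\rceil$. Take the tournament of Lemma 3 for sets of size $L\ell$, and let $K$ be its number of colors.

*Outer code:* By interleaving copies of the outer code, we can make its symbol size $k_0$ an arbitrarily large constant. Append fewer than $\ell$ zero symbols so that its length is $Z=N\ell$. For large $Z$, it corrects every pattern with $2e+f\le(1-\kappa-2\gamma)Z$. Divide its positions into $N$ groups of $\ell$.

*Inner code:* Put $b_0=\lceil k_0/g\rceil$ and $b=\ell b_0$. Use the uniform setting at length $b$, with $\rho_a=\rho$ and all radii equal to $\rho b$. A label consists of a color, an integer $j\in\{1,\dots,\ell-1\}$, and a string of $j$ outer symbols. Its defect count is $b-(j+1)b_0$. Let $\mathcal S$ consist of all states of length $b$. Then
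$$\sum_a\omega_a\le9(b+1)^3K\sum_{j=1}^{\ell-1}2^{jk_0-(j+1)b_0g}\le9(b+1)^3K\ell\,2^{-gb/\ell}.$$
For large $k_0$, this is at most $2^{-gb/(2\ell)}$, and there are at most $4^b$ labels. By Remark 2, Lemma 1 applies with the chosen $L$. Since $b$ is constant, suitable centers can be found by exhaustive search.

The memory consists of $N$ blocks, so $n=Nb=Zb_0$. The rate is $(1-o(1))\kappa k_0/b_0$, which is at least $\kappa g-\epsilon$ for large $k_0$ and $n$.

*Encoding:* Suppose that block $i$ has $m_i$ normal cells. Put $j_i=\max\{0,\lfloor m_i/b_0\rfloor-1\}$. Then
$$\sum_ij_i\ge(1-u/n-2\gamma)Z. \tag{19}$$
If $j_i\ge1$, treat further cells as stuck at $0$ until exactly $(j_i+1)b_0$ normal cells remain. If $j_i=0$, treat all remaining cells as stuck at $0$. Let $H_i$ be the set of colors of the centers that are heavy for the resulting block state.

Call a color *frequent* if it belongs to $H_i$ for more than $\gamma N$ blocks. There are at most $L\ell$ frequent colors. Choose a color $\sigma$ that is not frequent and beats all frequent colors. It follows that no color beating $\sigma$ is frequent.

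If $j_i\ge1$, let $a_i$ be the label formed by $\sigma$, $j_i$, and the first $j_i$ symbols in group $i$ of the outer codeword. Write the word $\mathbf x_i$ that Lemma 1 provides for $a_i$.

If $j_i=0$, the block has no label, and we write the only matching word $\mathbf x_i$. In this case every center within distance $\rho b$ of $\mathbf x_i$ has load $1$ and is heavy.

*Decoding the color:* Let $\mathbf y_i$ be the received block. Define the score of a label $a$ by
$$S_i(a)=\frac1{\rho b_0}\max\left\{0,\ \rho b-\min_{\mathbf c}\|\mathbf y_i-\mathbf c\|\right\},$$
where the minimum runs over the centers with label $a$. Every score lies in $[0,\ell]$.

For the analysis, put $\nu_i=\|\mathbf y_i-\mathbf x_i\|/(\rho b_0)$ and $\nu=\sum_i\nu_i$. Since $\epsilon/\rho\ge8\gamma$, (18) gives
$$2\nu\le\left(\min\{1-u/n-\kappa,\ 1-\beta\}-8\gamma\right)Z. \tag{20}$$
When $j_i\ge1$, the center of $\mathbf x_i$ is within distance $\rho(b-j_ib_0)$ of it. In every block, the light centers with other labels are at distance more than $\rho b$. Hence
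$$S_i(a_i)\ge j_i-\nu_i,\qquad S_i(a)\le\nu_i\ \text{ for every other label }a\text{ whose color is not in }H_i. \tag{21}$$

For each color $\tau$, let $\Theta(\tau)$ be the sum over all blocks of the largest score of a label with color $\tau$. By (19)–(21),
$$\Theta(\sigma)\ge\sum_ij_i-\nu>(1-\beta)Z/2.$$
If $\tau$ beats $\sigma$, then $\tau$ is not frequent, and so
$$\Theta(\tau)\le\nu+\gamma Z<(1-\beta)Z/2.$$
Among the colors with $\Theta>(1-\beta)Z/2$, the color $\sigma$ is therefore the unique one that beats all the others. This identifies $\sigma$.

*Decoding the message:* In block $i$, consider only labels of color $\sigma$. Let $\widehat a_i$ be a label of largest score, and let $\widehat j_i$ be its number of symbols. Let $\Delta_i$ be the difference between the two largest scores.

Use the symbols of $\widehat a_i$ as guesses for the first $\widehat j_i$ positions of group $i$, each with reliability $\min\{1,\Delta_i/\widehat j_i\}$. Give the remaining positions arbitrary guesses of reliability $0$.

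For an outer codeword, let $\Gamma$ be the total reliability of the guesses that agree with it, minus the total reliability of the other guesses. If $\sigma\notin H_i$, block $i$ contributes at least $j_i-2\nu_i$ to $\Gamma$ for the true codeword. This follows from (21) in each of three cases.

* If $j_i\ge1$ and $\widehat a_i=a_i$, the contribution is $\min\{j_i,\Delta_i\}$, and $\Delta_i\ge j_i-2\nu_i$.
* If $j_i\ge1$ and $\widehat a_i\ne a_i$, it is at least $-\Delta_i\ge S_i(a_i)-S_i(\widehat a_i)\ge j_i-2\nu_i$.
* If $j_i=0$, it is at least $-\Delta_i\ge-\nu_i$.

There are at most $\gamma N$ other blocks, and each contributes at least $-\ell\ge j_i-2\ell$. By (19) and (20), the true codeword satisfies
$$\Gamma\ge\sum_ij_i-2\nu-2\gamma Z\ge(\kappa+4\gamma)Z. \tag{22}$$

Erase every guess whose reliability is at most a threshold. For a uniform threshold in $[0,1)$, the mean of $2e+f$ in the outer word is $Z-\Gamma$. By (22), some threshold therefore lets the outer decoder succeed.

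Reliabilities take only constantly many values, so we can try all thresholds. Each trial is stopped at the linear time bound of the outer decoder, and its output is re-encoded and tested against (22).

Two distinct outer codewords agree in fewer than $(\kappa+2\gamma)Z$ positions, so their values of $\Gamma$ sum to less than $2(\kappa+2\gamma)Z$. Hence only the true codeword passes the test. All inner operations are table lookups, and the total time is $O(n)$. ∎

**Remark 10.** Let $\beta+2\delta<1$, and let $\kappa$ approach $1-\beta-\delta/\rho$ from below. Theorem 9 then gives codes for $\beta n$ defects and distance $\delta n$ at every rate less than
$$(1-\beta)\max_{\frac\delta{1-\beta}\le\rho\le\frac12}g(\rho)\left(1-\frac{\delta}{(1-\beta)\rho}\right).$$
This is the Zyablov bound [19] for the normal cells alone. It is positive in the whole region of Corollary 6.

## V. Write-Once Memories

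In a WOM, a cell can change from $0$ to $1$ but never back. Each write therefore sees the earlier ones as stuck-at-1 defects. We assume that the writer sees the true contents, that the reader knows the write number, and that errors and erasures affect only reading.

Formally, a *$T$-write code* consists of sets $\mathcal X_{i,\mu}\subseteq\{0,1\}^n$, one for each write $i$ and each of its $M_i$ messages. The only word of write $0$ is the zero word. For every word $\mathbf x$ of write $i-1$, each $\mathcal X_{i,\mu}$ must contain a word $\mathbf x'\ge\mathbf x$. Write $i$ has rate $\frac1n\log M_i$, and its distance is the least distance between words of different messages.

To leave room for later writes, the encoder must control the number of new ones. For $0<p<1$ and $0<\delta<2p(1-p)$, put
$$G(p,\delta)=h(p)-p\,h\left(\frac\delta{2p}\right)-(1-p)\,h\left(\frac\delta{2(1-p)}\right).$$
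This is the GV exponent for codes of constant relative weight $p$. It equals the mutual information of two Bernoulli($p$) variables that differ with probability $\delta$. They are dependent when $\delta<2p(1-p)$, so $G(p,\delta)>0$.

**Lemma 11.** Fix $0<\phi\le1$, $0<p<1$ and $0<\delta<2\phi p(1-p)$. Let $m/n\to\phi$ and $k/m\to p$. For every $0<R<\phi G(p,\delta/\phi)$ and all large $n$, there is an encoder for $\lfloor2^{Rn}\rfloor$ messages with the following properties. In every state with $m$ normal cells and $n-m$ cells stuck at $1$, it writes a matching word with exactly $k$ ones on the normal cells. Words for different messages are at distance more than $\delta n$, whichever states they were written in.

*Proof:* Put $\theta_1=\delta/(2\phi p)$ and $\theta_0=\delta/(2\phi(1-p))$. Then $\theta_0+\theta_1<1$. Define positive numbers $z$ and $\xi$ by
$$\frac z\xi=\frac{\theta_1}{1-\theta_1},\qquad z\xi=\frac{\theta_0}{1-\theta_0}. \tag{23}$$
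The inequality $\theta_0+\theta_1<1$ implies $z<1$.

Let $Q$ have independent Bernoulli($q$) coordinates, where $q=\xi/(1+\xi)$. Let $P_{\mathbf s}$ be uniform on the matching words with $k$ ones on the normal cells. Fix such a word and draw $\mathbf c$ from $Q$. Let $Y$ and $Y'$ be their distances on the stuck and normal cells, respectively. These variables are independent, and their distributions do not depend on the state or the word. Moreover,
$$\mathbb Ez^{Y'}=(q+(1-q)z)^k(1-q+qz)^{m-k}.$$

With $d=\lceil\delta n\rceil$,
$$\sum_{r\ge0}z^rP(Y+Y'\le r+d)\le\frac{z^{-d}\,\mathbb Ez^{Y'}\,\mathbb Ez^Y}{1-z}=z^{-d}\,\mathbb Ez^{Y'}\sum_{r\ge0}z^rP(Y\le r).$$
Hence some integer $r\ge0$ satisfies
$$P(Y+Y'\le r+d)\le z^{-d}\,\mathbb Ez^{Y'}\,P(Y\le r). \tag{24}$$

Give all centers the radius $r+d$. Let $F_{\mathbf s,a}$ consist of the words with at most $r$ zeros on the stuck cells and exactly $k$ ones on the normal cells. Conditioning $Q$ on this set gives $\mathbf c\circ\mathbf s$ the distribution $P_{\mathbf s}$. The probability of the set is
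$$\pi=P(Y\le r)\binom mkq^k(1-q)^{m-k}.$$
By (24),
$$\frac{\mathbb E_Q\,w_{\mathbf s,a}}{\pi}\le\frac{z^{-d}(1+z/\xi)^k(1+z\xi)^{m-k}}{\binom mk}=2^{-n\phi G(p,\delta/\phi)+o(n)}.$$
The last step follows from (23) and from $d/2=\theta_1k+o(n)=\theta_0(m-k)+o(n)$.

Put $\gamma=\frac12(\phi G(p,\delta/\phi)-R)$ and $L=\lceil12/\gamma\rceil$, and take the tournament of Lemma 3. A label is a pair of a color and a message. Every label must be writable in every state, and $J_a=\lceil8n/\pi\rceil$. For large $n$, the sum in (8) is at most $2^{-\gamma n}$, so Lemma 1 applies by Remark 2.

Choose the color as in Theorem 5. By (10), one of any two words for different messages is at distance more than $r+d$ from the center of the other. Each word is within distance $r$ of its own center, so the two words are at distance more than $d$. ∎

Define a sequence by
$$\delta^*_0=1,\qquad\delta^*_{T+1}=\delta^*_T-\tfrac12(\delta^*_T)^2.$$

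**Theorem 12.** Fix $T\ge1$.

1. Let $p_1,\dots,p_T\in(0,1)$, $\phi_0=1$ and $\phi_i=\phi_{i-1}(1-p_i)$. Suppose that $0<\delta_i<2\phi_ip_i$ for every $i$. Then there are $T$-write codes whose $i$-th write has distance at least $\delta_in$ and rate arbitrarily close to $\phi_{i-1}G(p_i,\delta_i/\phi_{i-1})$.
2. Let $\delta>0$. Arbitrarily long $T$-write codes with all distances at least $\delta n$ and all rates bounded away from zero exist if and only if $\delta<\delta^*_T$.

*Proof:* 1) Apply Lemma 11 to each write, choosing $k$ so that exactly $\lfloor\phi_in\rfloor$ zeros remain after write $i$.

2) Take $p_i=\delta^*_{T-i}/2$. Then $\phi_i=\delta^*_T/\delta^*_{T-i}$, and $2\phi_ip_i=\delta^*_T$ for every $i$. The first part gives positive rates whenever $\delta<\delta^*_T$.

For the converse, start with $\mathbf x_0=\mathbf 0$. Given $\mathbf x_{i-1}$ with $m_{i-1}$ zeros, choose a word above it for each message of write $i$. Some $N_i\ge M_i/(n+1)$ of these words have the same number $m_i$ of zeros. Let $\mathbf x_i$ be one of them.

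These words differ only on the $m_{i-1}$ zero cells. Averaging their pairwise distances cell by cell, and using the concavity of $x(1-x)$, gives
$$\delta n\le\frac{N_i}{N_i-1}\cdot2m_i\left(1-\frac{m_i}{m_{i-1}}\right).$$

Since the rates are positive, $N_i\to\infty$. The last inequality then keeps $m_i/n$ bounded away from zero. Pass to a subsequence along which $\delta n/m_i$ converges for every $i$, and call the limit $y_i$. Then $\delta=y_0\le\dots\le y_T$, and the inequality becomes
$$y_{i-1}\le y_i-\tfrac12y_i^2.$$

The last write has positive rate, and $M_T\le A(m_{T-1},\lceil\delta n\rceil)$. By (6), $y_{T-1}<1/2=\delta^*_1$. The map $y\mapsto y-y^2/2$ is strictly increasing on $[0,1]$. Applying it $T-1$ times gives $\delta=y_0<\delta^*_T$. ∎

## VI. Numerical Results

Table I compares (3) with the rate obtained by adding the two costs and with the upper bound (17). Negative values are shown as $0$.

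In the last three rows, (3) exceeds the largest rate that is possible when all written words belong to one ordinary code of distance $\delta n$. In all rows except the first, Theorem 7 shows that cosets of a linear code cannot give a positive rate.

**Table I. Rates for $\beta n$ defects and distance $\delta n$**

| $\beta$ | $\delta$ | $1-\beta-h(\delta)$ | Restricted upper bound (17) | Achievable rate (3) |
|---|---|---|---|---|
| 0.1 | 0.10 | 0.431 | 0.602 | 0.447 |
| 0.3 | 0.20 | 0 | 0.192 | 0.096 |
| 0.5 | 0.10 | 0.031 | 0.202 | 0.139 |
| 0.5 | 0.20 | 0 | 0 | 0.015 |
| 0.7 | 0.10 | 0 | 0.002 | 0.025 |
| 0.8 | 0.05 | 0 | 0.028 | 0.038 |

For WOM codes with one, two and three writes, the distance thresholds of Theorem 12 are $1/2$, $3/8$ and $39/128$. For example, two writes of positive rate can tolerate every fraction of reading errors below $3/16$, and no larger fraction.

## VII. Conclusions

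Worst-case defects that are known only to the encoder allow the same GV rate, and the same region of positive rate, as defects known at both ends. Partitioned linear codes that mask every defect do not cover this region, but explicit nonlinear codes with linear-time algorithms do. For erasures, one code attains the GV trade-off for every number of defects.

Three questions remain open. We have not shown that the upper bound in (16) is attained if the ordinary GV bound fails to be tight. We have not reached the rate (3) with efficient algorithms. Finally, Theorem 8 does not decide whether errors require redundancy allocation at rates between $R_-$ and $R_+$.
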